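# Optimally Matched Loss Barriers Measure Langevin Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sepahvand et al. (2025) observed that the loss barrier between a model and a retrained oracle is larger for data that take longer to unlearn, and that it returns to baseline after fine-tuning. We prove two-sided versions of both observations. The setting is continuous-time noisy gradient descent on a ball, with smooth non-convex losses and with models paired by optimal transport. We assume no bound on the mixing rate.

First, for any architecture and any forget set, the expected barrier is equivalent to the total variation distance to the oracle, up to a polynomial factor and a small additive error. This holds at all fine-tuning times outside a set of polynomial length. It fails for independent, unaligned pairs.

Second, we study small forget sets in infinitely wide two-layer networks trained to equilibrium.There the pairing is ordinary weight matching between independent runs. The mean time to unlearn is bounded above and below by the *ratio of the initial barrier to the per-instance privacy loss*, up to polynomial and logarithmic factors and an additive diffusion time. The two bounds truncate the mean at different horizons. The main tool is a transport inequality in which the barrier takes the place of an isoperimetric constant.

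## 1 Introduction

A forget set has been unlearned when the updated model is distributed like an *oracle*, a model trained without that set. Chien et al. (2024) showed that noisy fine-tuning approaches this goal at a rate given by a log-Sobolev constant. Sepahvand et al. (2025) made the starting point of that analysis data-dependent, using the per-instance privacy losses of Thudi et al. (2024).

Two gaps remain. The rate is the same for every forget set, and for non-convex losses it can be exponentially small. The bound also contains the distance of training from equilibrium, which fine-tuning does not reduce.

Sepahvand et al. report a further experiment that their theory does not cover. They align a model with an oracle by permuting neurons, and measure how far the loss rises on the line between the two. This barrier is larger for harder forget sets, and fine-tuning brings it down to the level seen between two oracles. They propose it both as a test of unlearning and as an explanation of difficulty.

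It is not clear why a straight line should serve either purpose. The line may be blocked while a curved path is open. It may also be open but pass through a gap too narrow for the noise to find. We show that both objections disappear when the endpoints are paired by optimal transport.

Let β be the inverse temperature, R the radius of the parameter ball, K the smoothness constant, and τ₀ = βR². "Polynomial" refers to β, R, K and the inverse accuracy. None of our bounds depends explicitly on the dimension. We make four contributions.

- **Barriers after unlearning.** For any smooth loss and any starting law, the matched barrier is a sound and complete test of unlearning at all fine-tuning times outside a set of polynomial length (Theorem 4.1). Equilibrium is not required. Without matching, the barrier can vanish while the forget set remains detectable for exponentially long (Proposition 4.3).

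- **Barriers before unlearning.** Suppose the Rényi privacy loss is bounded and the oracle is locally stationary, which holds for most polynomially long training times. Then barriers for a diluted population of models characterize the unlearning time up to polynomial factors, for any architecture (Theorem 4.4).

- **A transport inequality.** For any smooth Gibbs measure on a ball, the squared Wasserstein distance to it is at most 169R² times the sum of the relative entropy and β times the matched barrier (Theorem 5.1).

- **Time equals barrier over privacy loss.** Take an infinitely wide two-layer network at equilibrium, with β ≥ 1 and a forget fraction of at most 1/(8β^{3/2}). Let b be the barrier modulo permutation and P the privacy loss per neuron. Theorem 5.3 gives

$$\frac{\beta b}{KP\log_2(4/P)}-\tau_0\ \le\ \text{mean time to unlearn}\ \le\ 1000\,\tau_0\Big(1+\frac{\beta b}{P}\Big),$$

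where the mean is truncated at an explicit horizon on each side. The dependence on the barrier is linear, although the time itself can be exponential in β.

## 2 Related Work

**Certified unlearning.** Guarantees for non-convex losses rest on isoperimetry (Chien et al., 2024; Sepahvand et al., 2025), on noise that grows exponentially with training length (Mu & Klabjan, 2024), or on clipping together with worst-case noise (Koloskova et al., 2025). Benarroch et al. (2026) give per-instance certificates when the gradient map is contractive. These results give sufficient conditions. We also obtain per-instance lower bounds on the time that fine-tuning needs.

**Mode connectivity.** We use the barrier of Frankle et al. (2020), taken modulo permutation (Entezari et al., 2022) by weight matching (Ainsworth et al., 2023). Ferbach et al. (2024) use optimal transport between neuron distributions to bound barriers from above. Cheng & Amiri (2026) study connectivity in unlearning empirically. We know of no earlier two-sided relation between barriers and the speed of fine-tuning.

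**Transport and mixing.** Applegate & Kannan (1991) derive rapid mixing from near log-concavity along *all* segments. We need only the segments of one coupling. Our arguments build on the following ideas.

- The Jacobian identity behind displacement convexity is due to McCann (1997).
- Loeper (2006) turned density bounds along a geodesic into negative Sobolev estimates.
- Otto & Villani (2000) bounded transport distance by the length of a gradient flow.
- Balasubramanian et al. (2022) and Liu et al. (2024) developed the fact that local stationarity is reached without mixing.

The closest result we know to Theorem 5.1 is that of Cordero-Erausquin (2017). It also exploits the Jacobian remainder, but for log-concave measures and through their isoperimetric constant.

## 3 Preliminaries and Problem Setup

Fix a dataset D of size n, a forget set F of size m, and the retain set D′ = D∖F. Parameters lie in the closed ball Ω ⊂ ℝᵈ of radius R about the origin. All losses are smooth. We identify laws with their densities, write p(f) = ∫f dp, and let C denote universal constants.

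### 3.1 Learning–Unlearning with Langevin Dynamics

We use the continuous-time form of projected noisy gradient descent. Fine-tuning on the retain loss L is

$$dw_t=-\nabla L(w_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad\text{reflected at }\partial\Omega,$$

and S_t denotes its semigroup. Training is the same process with the loss of the relevant dataset. At positive times these processes have smooth positive densities. We assume ‖∇²L‖ ≤ K, and put τ₀ = βR² and κ = Kτ₀. By enlarging K we may take κ ≥ 1.

For a smooth positive function p, its *local non-stationarity* is

$$I(p)=R^2\int_\Omega|\nabla\log p+\beta\nabla L|^2\,p .$$

This quantity can be tiny while p is far from the Gibbs law ν_∞ ∝ e^{−βL}.

### 3.2 Matched Loss Barriers

The barrier between two weight vectors is

$$B(w,w')=\max_{s\in[0,1]}\big[L((1-s)w+sw')-(1-s)L(w)-sL(w')\big].$$

Smoothness gives 0 ≤ B(w,w′) ≤ K|w−w′|²/8.

**Definition 3.1 (Matched pair).** The *matched pair* of densities p₀, p₁ on Ω is the coupling (X₀,X₁) that minimizes E|X₁−X₀|². Its *matched barrier* is B(X₀,X₁). We write V = X₁−X₀ and X_s = X₀+sV. The density of X_s is p_s, and W = W₂(p₀,p₁) = (E|V|²)^{1/2}.

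Suppose both laws are invariant under a finite group of orthogonal maps, such as neuron permutations. Then X₁ is almost surely a point of its orbit nearest to X₀. Otherwise, realigning X₁ and applying a uniformly random group element to both points would give a cheaper coupling. The matched barrier is therefore a barrier modulo permutation.

We use four standard facts.

**(F1) Jacobian identity** (Brenier, 1991; McCann, 1997). The matched pair is unique, and X₁ = ∇Φ(X₀) for a convex Φ. The Alexandrov Hessian M = ∇²Φ(X₀) is almost surely positive definite. For each s, almost surely,

$$\log p_s(X_s)=(1-s)\log p_0(X_0)+s\log p_1(X_1)-J_s, \tag{1}$$

where J_s = log det((1−s)Id + sM) − s log det M ≥ 0.

**(F2) Speed limit** (Otto & Villani, 2000; Ambrosio et al., 2008). Each flow below is a Wasserstein gradient flow of G/β, where G ≥ 0 is its free-energy gap. Thus G(ρ_t) is non-increasing, and W₂²(ρ_s,ρ_t) ≤ (t−s)G(ρ_s)/β. For a diffusion with reversible law ν, G = KL(·‖ν). For S_t, the derivative of G(ρ_t) is −I(ρ_t)/τ₀.

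**(F3) Smoothing.** Let Q_t be the reflected semigroup with generator β⁻¹Δ − ∇U·∇ and reversible law ν. The spectral theorem gives ‖∇Q_tf‖²_{L²(ν)} ≤ β Var_ν(f)/(2et). If ‖∇²U‖ ≤ K, then the gradient estimate and log-Harnack inequality on convex domains (Wang, 2014) give

$$\|\nabla Q_tf\|_\infty^2\le\beta\Big(K+\frac1{2t}\Big)\|f\|_\infty^2,\qquad \mathrm{KL}(\delta_xQ_t\|\delta_yQ_t)\le\frac{\beta K|x-y|^2}{2(1-e^{-2Kt})}.$$

**(F4) Distances.** On Ω we have W₂² ≤ 4R² TV. The Hellinger distance d_H(p,p′) = ‖√p−√p′‖₂ satisfies d_H² ≤ KL, and

$$\|f\|_{L^2(p)}\le\|f\|_{L^2(p')}+\|f\|_\infty d_H,\qquad |p(f)-p'(f)|\le d_H\big(\|f\|_{L^2(p)}+\|f\|_{L^2(p')}\big).$$

By (F3) and joint convexity of relative entropy, KL(μS_{1/K}‖ν_∞) ≤ 3κ for every law μ. With (F2), this gives

$$\int_{1/K}^\infty I(\mu S_t)\,dt\le3\kappa\tau_0 . \tag{2}$$

## 4 Loss Barrier Analysis for Arbitrary Models

### 4.1 Barriers After Unlearning

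Let μ be the law of the original model, or of the output of any unlearning heuristic. Let ν be the law of the oracle. We fine-tune both on the retain set.

**Theorem 4.1.** *Let μ, ν be arbitrary laws on Ω. For t > 0, let 𝖡_t be the matched barrier of μS_t and νS_t, and let I_t = I(μS_t) + I(νS_t). For every a ≥ 0,*

$$\mathrm{TV}(\mu S_t,\nu S_t)\le\Pr(\beta\mathsf B_t>a)+6\,(e^{a+1}I_t)^{1/4},\qquad \beta\,\mathbb E\,\mathsf B_t\le\frac\kappa2\,\mathrm{TV}(\mu S_t,\nu S_t).$$

The proof is in Appendix A.2. Taking a = 1 and applying Markov's inequality to both 𝖡_t and (2) gives the following.

**Corollary 4.2.** *Let 0 < δ < 1. For all t outside a set of Lebesgue measure at most Cκτ₀/δ⁴,*

$$\mathrm{TV}(\mu S_t,\nu S_t)-\delta\ \le\ \beta\,\mathbb E\,\mathsf B_t\ \le\ \frac\kappa2\,\mathrm{TV}(\mu S_t,\nu S_t).$$

The forget set may be of any size and its privacy loss may be arbitrarily large. Neither law needs to be near equilibrium. So any difference that survives polynomially long fine-tuning appears as a rise of the loss along straight lines, even when the obstacle is a narrow passage.

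The choice of pairing matters.

**Proposition 4.3.** *There is c > 0 such that, for all large d, the following holds for some pair of smooth training and retain losses with β = 1, R = 2√d and K ≤ d. Their Gibbs laws μ and ν satisfy |log(μ/ν)| ≤ 2. At every t, independent draws from μS_t and ν have barrier exactly zero with probability at least 1−e^{−cd}, as do two independent oracles. Yet TV(μS_t,ν) ≥ 1/3 for all t ≤ e^{cd}.*

### 4.2 Barriers Before Unlearning

Now let μ and ν be the laws after training for a finite time T > 0 on D and D′. Put Z = ∫μ²/ν, so that log Z is the order-2 Rényi privacy loss of F. By (2), I(ν) ≤ ι for all training times outside a set of length 1/K + 3κτ₀/ι.

For 0 < λ ≤ 1, consider a population of oracles of which a fraction λ has been replaced by original models. Let b(λ) be 1/λ times the expected matched barrier of (1−λ)ν + λμ and ν.

**Theorem 4.4.** *Let 0 < δ < 1.*

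1. *Suppose the matched barrier 𝖡 of μ and ν satisfies Pr(β𝖡 > a) ≤ δ for some a ≥ 0, and I(ν) ≤ δ⁶/(Z²eᵃ). Then TV(μS_t,ν) ≤ Cδ at t = τ₀Zeᵃ/δ³.*
2. *Suppose βb(λ) ≤ δ for some λ ≤ δ/Z, and I(ν) ≤ λ²δ⁴. Then TV(μS_t,ν) ≤ Cδ at t = τ₀/(λδ²).*
3. *Conversely, suppose TV(μS_t,ν) ≤ δ for some t ≥ τ₀. Put λ = δτ₀/(Zt), and suppose I(ν) ≤ λ²δ⁴. Then βb(λ) ≤ 4κδ.*

Part 1 replaces the log-Sobolev constant by the barrier of the given forget set, and the distance from equilibrium by I(ν). Parts 2 and 3 concern bounded privacy loss and a locally stationary oracle. They show that fine-tuning then takes polynomial time exactly when the barrier disappears at a polynomial dilution, up to a factor O(κ) in accuracy.

## 5 Per-Instance Unlearning Time in Wide Networks

In a wide network, the neurons already form a population and deleting a few examples is already a small perturbation. Dilution is therefore unnecessary, and two trained networks determine the matching. The cost is that the measured barrier averages over neurons, so rises and dips can cancel. The next inequality controls this cancellation.

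### 5.1 A Transport Inequality

**Theorem 5.1.** *Let p₀, p₁ be densities on Ω. Suppose KL(p_s‖p₁) ≤ η for all s ∈ [0,1], and E J_{1/2} ≤ η. Then W ≤ 13R√η.*

*In particular, let p₀ be bounded and p₁ = ν_∞, and put b̄ = max_s E[L(X_s) − (1−s)L(X₀) − sL(X₁)]. Then*

$$W_2^2(p_0,\nu_\infty)\le169R^2\big(\mathrm{KL}(p_0\|\nu_\infty)+\beta\bar b\big).$$

The idea is that a motion which is locally almost a translation, and which almost preserves a measure on a bounded set, must be short.

*Proof.* Extend Φ to a finite convex function on ℝᵈ and define v(z) = 2z − 2 prox_Φ(2z). The Jacobian of a proximal map lies between 0 and Id, so v is 2-Lipschitz. Since 2X_{1/2} = X₀ + ∇Φ(X₀), almost surely

$$v(X_{1/2})=V,\qquad\nabla v(X_{1/2})=2(M-\mathrm{Id})(M+\mathrm{Id})^{-1}.$$

Let r_j be the eigenvalues of (M−Id)(M+Id)⁻¹. Then

$$J_{1/2}=-\tfrac12\sum_j\log(1-r_j^2)\ge\tfrac18\|\nabla v(X_{1/2})\|_{\rm op}^2 .$$

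The triangle inequality through p₁ gives d_H(p_s,p_{1/2}) ≤ 2√η. By (F4), for every s,

$$\big(\mathbb E\|\nabla v(X_s)\|_{\rm op}^2\big)^{1/2}\le\sqrt{8\eta}+4\sqrt\eta\le7\sqrt\eta .$$

Each X_s has a density. By Fubini, v is almost surely differentiable at X_s for almost every s. Integrating from s = 1/2 to s = 1 and using Cauchy–Schwarz gives E|v(X₁)−V| ≤ (7/2)W√η.

Now take the test function f(z) = ⟨v(z),z⟩. It satisfies

$$f(X_1)-f(X_{1/2})=\tfrac12|V|^2+\langle v(X_1)-V,X_1\rangle .$$

We have |f(X_{1/2})| ≤ R|V|, and |f(X₁)| ≤ 2R|V| by the Lipschitz bound. So (F4) bounds the expectation of the left side by 3RW√η. Hence W²/2 ≤ (3+7/2)RW√η, which is the first claim.

For the second claim, take expectations in (1):

$$\mathrm{KL}(p_s\|\nu_\infty)+\mathbb EJ_s=(1-s)\mathrm{KL}(p_0\|\nu_\infty)+\beta\,\mathbb E[L(X_s)-(1-s)L(X_0)-sL(X_1)].$$

Both terms on the left are non-negative, so η = KL(p₀‖ν_∞) + βb̄ is admissible. ∎

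### 5.2 The Wide Network

From here on, Ω is the parameter space of one neuron. Its output on example i is a smooth function h_i(θ) ∈ [−1,1]. A network whose neurons have distribution ρ predicts ρ(h_i), and its loss on a dataset A is

$$\mathcal E_A(\rho)=\frac1n\sum_{i\in A}\ell_i(\rho(h_i)).$$

We assume |ℓ_i′| ≤ 1, 0 ≤ ℓ_i″ ≤ 1 and β ≥ 1. The constant K now bounds ‖∇²h_i‖, |∇h_i|² and 1/τ₀. The loss is in general non-convex in the weights.

At width N, the equilibrium law of noisy training is ν_A^N ∝ exp(−βN𝓔_A) on Ω^N, with 𝓔_A evaluated at the empirical distribution of the neurons. At infinite width, the equilibrium minimizes the free energy β𝓔_A(ρ) + ∫ρ log ρ. Write q and q′ for the minimizers on D and D′, and put

$$U_\rho=\frac1n\sum_{i\in D'}\ell_i'(\rho(h_i))\,h_i,\qquad U=U_{q'} .$$

The minimizer is characterized by q′ ∝ e^{−βU}, and likewise for q (Nitanda et al., 2022; Chizat, 2022). Fine-tuning is the mean-field flow (Sznitman, 1984)

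$$\partial_t\rho_t=\beta^{-1}\Delta\rho_t+\operatorname{div}(\rho_t\nabla U_{\rho_t}),\qquad\rho_0=q,$$

with no flux through ∂Ω. Write 𝓔 = 𝓔_{D′}. The free-energy gap of ρ is

$$G(\rho)=\mathrm{KL}(\rho\|q')+\beta\big[\mathcal E(\rho)-\mathcal E(q')-(\rho-q')(U)\big]\ \ge\ \mathrm{KL}(\rho\|q'). \tag{3}$$

Let (p_s) interpolate the matched pair of q and q′. We study three quantities:

- the *privacy loss per neuron* P = G(q);
- the *barrier* b = max_s [𝓔(p_s) − (1−s)𝓔(q) − s𝓔(q′)];
- the *mean time to unlearn* up to horizon H, namely τ̄(H) = P⁻¹∫₀^H G(ρ_t) dt.

The first two are the wide limits of the usual privacy loss and barrier.

**Proposition 5.2.** *As N → ∞, KL(ν_D^N‖ν_{D′}^N)/N → P. Draw networks independently from ν_D^N and ν_{D′}^N, and align them by a permutation that minimizes squared weight distance. Their barrier on the retain loss converges to b in probability.*

### 5.3 Time Equals Barrier over Privacy Loss

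**Theorem 5.3.** *In the setting of Section 5.2, suppose ε := 8β^{3/2}m/n ≤ 1 and P > 0. Put H₁ = 1/(βKε) and H₂ = τ₀/P. Then*

$$\bar\tau(H_1)\le1000\,\tau_0\Big(1+\frac{\beta b}{P}\Big),\qquad \bar\tau(H_2)\ge\frac{\beta b}{KP\log_2(4/P)}-\tau_0 .$$

*If moreover n/m ≥ Cκβ^{5/2}e^{2β}, then both bounds hold for τ̄(∞), with 2000 in place of 1000.*

The proof is in Appendix A.6. The first horizon is linear in n/m. The second is at least quadratic, because P ≤ (βm/n)².

Since G(ρ_t) is non-increasing, the upper bound and Pinsker's inequality also control predictions. For t ≤ H₁, on any input where neuron outputs lie in [−1,1], the network differs from the oracle by at most C√(τ₀(P+βb)/t).

The theorem explains why barriers should grow with privacy loss: up to the stated factors and the additive diffusion time, the barrier is the privacy loss multiplied by the time to unlearn.

**Privacy loss alone does not determine the time.** Take Ω = [−2π,2π] and neurons cos(θx). Give every retained point x = 1 and ℓ(f) = −f, and give one forget point ℓ(f) = −cf with 0 < c ≤ 1. Take n large enough that ε ≤ 1. The flow is then linear, and G(ρ_t) is comparable to the χ² divergence.

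- If the forget point has x = 1, symmetry reduces the flow to [0,π]. There q′ is decreasing and has Poincaré constant at most π², so τ̄(∞) = O(β).
- If it has x = 1/2, the perturbation has constant correlation with |θ|−π clipped to [−1,1]. That function has Dirichlet energy e^{−Ω(β)}, so τ̄(∞) ≥ e^{Ω(β)}.

By varying c, either point can be given the larger privacy loss.

### 5.4 Limitations

All results concern continuous time, smooth losses and a bounded domain. The polynomial factors are large at the temperatures used in practice.

For general architectures, the matching is between laws of whole models, and we give no efficient way to estimate it. Section 4 therefore does not validate a comparison with a single independent oracle.

Theorem 5.3 does concern that comparison, but only at equilibrium and infinite width, and Proposition 5.2 gives no rate. The theorem controls the neuron distribution and the predictions. It is not a finite-width certificate. Its two horizons differ, and we remove that difference only when n/m is exponential in β.

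## 6 Conclusion

Under optimal matching, straight lines detect the obstacles that slow Langevin unlearning. After fine-tuning, the barrier measures what remains to be unlearned. Before fine-tuning, in wide two-layer networks at equilibrium, its ratio to the privacy loss measures how long unlearning will take. Finite-width rates and a version of the ratio law for deep networks remain open.

## A Proofs

### A.1 Matched Segments with Low Barriers Do Not Crowd

**Lemma A.1.** *Let ω be a smooth positive function on Ω, let a ≥ 0, and let (X₀,X₁) be the matched pair of p₀, p₁. Let E be the event that p₀(X₀) ≤ ω(X₀), p₁(X₁) ≤ ω(X₁) and βB(X₀,X₁) ≤ a. For every Lipschitz g: Ω → [0,1],*

$$p_0(g)-p_1(g)\le\Pr(E^c)+4e^{a+1}I(\omega)+W\Big(e^{a+1}\!\int|\nabla g|^2\omega\Big)^{1/2}.$$

*Proof.* Put u = log ω + βL, u* = max{u(X₀),u(X₁)}, and Γ_s = {p_s ≤ e^{a+1}ω}. By (1) and Fubini, almost surely on E and for almost every s,

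$$p_s(X_s)\le\omega(X_0)^{1-s}\omega(X_1)^s\le\omega(X_s)\,e^{\,a+u^*-u(X_s)}.$$

So X_s ∈ Γ_s whenever u(X_s) ≥ u*−1.

Suppose E holds and u falls below u*−1 somewhere on the segment. Follow the segment from the endpoint attaining u* until u first equals u*−1. On this stretch X_s ∈ Γ_s, and |V| ≤ 2R. Cauchy–Schwarz gives

$$1\le4R^2\int_0^1|\nabla u(X_s)|^2\,\mathbf 1_{\Gamma_s}(X_s)\,ds .$$

The right side has expectation at most 4e^{a+1}I(ω). This bounds the probability of such a fall.

On the rest of E, we have X_s ∈ Γ_s for almost every s. Hence

$$g(X_0)-g(X_1)\le|V|\int_0^1|\nabla g(X_s)|\,\mathbf 1_{\Gamma_s}(X_s)\,ds .$$

By Cauchy–Schwarz, the expectation of the right side is at most the last term in the statement. On the two excluded events use g(X₀)−g(X₁) ≤ 1. ∎

### A.2 Theorem 4.1

The second inequality follows from B ≤ K|V|²/8 and W² ≤ 4R² TV.

For the first, let p₀ = μS_t, p₁ = νS_t, ω = p₀+p₁ and f = p₀/ω. Expanding the squares, the cross terms cancel and

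$$I_t=I(\omega)+R^2\int\frac{|\nabla f|^2}{f(1-f)}\,\omega .$$

Thus I(ω) ≤ I_t and ∫|∇f|²ω ≤ I_t/(4R²).

For ζ > 0, let g be (2f−1)/ζ clipped to [0,1]. Then ∫|∇g|²ω ≤ I_t/(Rζ)². Since ω has mass 2,

$$p_0(g)-p_1(g)=\int(2f-1)\,g\,\omega\ge\mathrm{TV}(p_0,p_1)-\zeta/2 .$$

Put x = e^{a+1}I_t. The density conditions in Lemma A.1 always hold for this ω, and W ≤ 2R. So

$$\mathrm{TV}(p_0,p_1)\le\Pr(\beta\mathsf B_t>a)+4x+\zeta/2+2\sqrt x/\zeta .$$

For 0 < x ≤ 1 take ζ = 2x^{1/4}. For x = 0 let ζ → 0. For x > 1 the claim is trivial. ∎

### A.3 Proposition 4.3

Put γ = √d/4 and L(w) = |w|²/2 − log cosh(γw₁). Let the training loss be L(w) + tanh w₁. Then ν is the equal mixture of N(±γe₁, Id), conditioned on Ω, which is an event of probability 1−e^{−Ω(d)}. We have |log(μ/ν)| ≤ 2, so μS_t ≤ e²ν for all t.

The function log cosh(γw₁) is γ-Lipschitz. On a segment with displacement V, the loss therefore exceeds its chord by at most s(1−s)(2γ|V| − |V|²/2). The barrier is zero once |V| ≥ 4γ = √d. For independent draws from ν, the coordinates 2,…,d alone ensure this with probability 1−e^{−Ω(d)}. Replacing one draw by a draw from μS_t multiplies the failure probability by at most e².

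Let g be w₁ clipped to [−1,1]. Then ν(g) = 0, and μ(g) → −tanh 1 as d → ∞. Also ν(|∇g|²) ≤ ν(|w₁| ≤ 1) = e^{−Ω(d)}. The spectral theorem and (1−e^{−x})² ≤ x give

$$|\mu S_t(g)-\mu(g)|\le e^2\|S_tg-g\|_{L^2(\nu)}\le e^2\sqrt{t\,\nu(|\nabla g|^2)} .$$

For small enough c, this tends to zero uniformly over t ≤ e^{cd}. Since (tanh 1)/2 > 1/3, the claim follows. ∎

### A.4 Theorem 4.4

Write I = I(ν) and u = log ν + βL. Let Q_t be the reflected semigroup with drift β⁻¹∇log ν = −∇L + β⁻¹∇u. It is reversible for ν. Fix Λ ≥ 1 and put O = {μ > Λν}. Then μ(O) ≤ Z/Λ and ν(O) ≤ Z/Λ².

By Girsanov's theorem, the relative entropy of the Q-path from x with respect to the S-path from x is (4β)⁻¹∫₀ᵗ Q_s|∇u|²(x) ds. Apply Pinsker's inequality and integrate over x ∉ O, where μ ≤ Λν. This gives

$$\mathrm{TV}(\mu S_t,\mu Q_t)\le Z/\Lambda+\sqrt{\Lambda It/\tau_0}. \tag{4}$$

Next apply Lemma A.1 with p₀ = (1−λ)ν+λμ, p₁ = ν, ω = (1+λΛ)ν and g = Q_tf, where 0 ≤ f ≤ 1. We have W² ≤ 4R²λ, and the density conditions can fail only when X₀ ∈ O. Put A = (1+λΛ)e^{a+1}. Using (F3), dividing by λ and adding (4), we obtain

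$$\mathrm{TV}(\mu S_t,\nu)\le\frac{\Pr(\beta B(X_0,X_1)>a)+Z/\Lambda^2+4AI}{\lambda}+\frac{2Z}\Lambda+\sqrt{\frac{A\tau_0}{\lambda t}}+\sqrt{\frac{\Lambda It}{\tau_0}} .$$

For part 1, take λ = 1 and Λ = Z/δ. For part 2, take Λ = 1/λ and a = 1, so that the probability is at most λβb(λ). In both cases every term is O(δ).

For part 3, note that KL(p₀‖ν) ≤ χ²(p₀‖ν) ≤ λ²Z. Pass from p₀ to ν through p₀Q_t. By (F2) and (F4),

$$W^2\le2t\lambda^2Z/\beta+8R^2\lambda\,\mathrm{TV}(\mu Q_t,\nu).$$

By (4) with Λ = 1/λ, the last total variation is at most 3δ. Hence

$$\beta b(\lambda)\le\frac{\beta KW^2}{8\lambda}\le\kappa\Big(\frac{\lambda Zt}{4\tau_0}+3\delta\Big)\le4\kappa\delta .\qquad∎$$

### A.5 Proposition 5.2

The first step follows Nitanda (2024). Let q_A be the infinite-width equilibrium on A, and let 𝓑_A(ρ) be the Bregman divergence of 𝓔_A at q_A. The density of ν_A^N relative to q_A^{⊗N} is e^{−βN𝓑_A}/Z_A, evaluated at the empirical distribution.

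We have 𝓑_A ≥ 0. Since ℓ_i″ ≤ 1 and |h_i| ≤ 1, its mean under q_A^{⊗N} is at most 1/(2N). Jensen's inequality gives e^{−β/2} ≤ Z_A ≤ 1. Hence ν_A^N ≤ e^{β/2}q_A^{⊗N}, and the empirical distribution converges weakly to q_A in probability.

Under ν_D^N, the normalized log-likelihood ratio N⁻¹log(ν_D^N/ν_{D′}^N) is uniformly bounded. It converges in probability to KL(q‖q′) + β𝓑_{D′}(q), which equals P by (3).

Weight matching is an optimal coupling of the two empirical distributions. Weak limits of optimal couplings are optimal (Villani, 2009, Theorem 5.20), and the optimal coupling of q and q′ is unique. The interpolated predictions therefore converge for each s. They are equicontinuous in s, so the barrier converges. ∎

### A.6 Theorem 5.3

Norms and inner products without subscripts are those of L²(q′). Put

$$g_t=\rho_t/q'-1,\qquad\psi_t=\beta(U_{\rho_t}-U),\qquad r_t=\langle g_t,\psi_t\rangle,\qquad\Delta_t=\|g_t\|^2+r_t .$$

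Because 0 ≤ ℓ_i″ ≤ 1, we have r_t ≥ (β/n)Σ_{i∈D′}(ℓ_i′(ρ_t(h_i)) − ℓ_i′(q′(h_i)))². Cauchy–Schwarz and convexity of 𝓔 then give

$$\|\psi_t\|_\infty^2\le\beta r_t,\qquad\|\nabla\psi_t\|_\infty^2\le K\beta r_t,\qquad G(\rho_t)\le\mathrm{KL}(\rho_t\|q')+r_t\le\Delta_t . \tag{5}$$

**Step 1: the initial perturbation is small.** The self-consistency equations give

$$\log(q/q')=\text{const}-\psi_0-\frac\beta n\sum_{i\in F}\ell_i'(q(h_i))\,h_i .$$

Integrating against q−q′ yields

$$\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)+r_0\le(\beta m/n)\,\|q-q'\|_{L^1(dx)} .$$

By Pinsker's inequality, the left side is at least the square of this L¹ norm. So the norm is at most βm/n, and both P and r₀ are at most (βm/n)² ≤ ε²/64.

By (5), the oscillation of log(q/q′) is at most 4β^{3/2}m/n = ε/2. Therefore ‖g₀‖_∞ ≤ ε.

**Step 2: the barrier controls the distance.** Put η = P+βb. Taking expectations in (1) gives

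$$G(p_s)+\mathbb EJ_s=(1-s)P+\beta\big[\mathcal E(p_s)-(1-s)\mathcal E(q)-s\mathcal E(q')\big]\le\eta .$$

By (3) and Theorem 5.1,

$$\mathrm{KL}(p_s\|q')\le\eta\ \text{ for all }s,\qquad W\le13R\sqrt\eta . \tag{6}$$

**Step 3: a resolvent norm is initially small.** Let Q_t be the reflected semigroup with potential U, and put H = 4βH₁ = 4/(Kε). Define φ_t = ∫₀^∞ e^{−s/H}Q_sg_t ds. For every w in the Sobolev space H¹(Ω),

$$\beta^{-1}\langle\nabla\varphi_t,\nabla w\rangle+H^{-1}\langle\varphi_t,w\rangle=\langle g_t,w\rangle . \tag{7}$$

Put Y_t² = ⟨g_t,φ_t⟩ = ‖∇φ_t‖²/β + ‖φ_t‖²/H. Since ‖∇²U‖ ≤ K, (F3) and Step 1 give

$$\|\nabla\varphi_0\|_\infty\le\varepsilon\sqrt\beta\big(H\sqrt K+\sqrt{\pi H/2}\big)\le7\sqrt{\beta/K}\le7\beta R .$$

Now integrate along the matched segments and use (F4) and (6):

$$Y_0^2=\mathbb E[\varphi_0(X_0)-\varphi_0(X_1)]\le W\sup_s\|\nabla\varphi_0\|_{L^2(p_s)}\le W\big(\sqrt\beta\,Y_0+7\beta R\sqrt\eta\big).$$

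It follows that

$$Y_0^2\le\beta W^2+14\beta RW\sqrt\eta\le351\,\tau_0\eta . \tag{8}$$

**Step 4: the upper bound.** The weak form of the flow is

$$\langle\partial_tg_t,w\rangle=-\beta^{-1}\langle\nabla w,\nabla g_t+(1+g_t)\nabla\psi_t\rangle .$$

The resolvent is self-adjoint, so the derivative of Y_t²/2 is ⟨∂_tg_t,φ_t⟩. Applying (7) with w = g_t+ψ_t gives

$$\frac12\frac{d}{dt}Y_t^2=-\Delta_t+\frac{Y_t^2}H+\frac{\langle\varphi_t,\psi_t\rangle}H-\frac1\beta\langle\nabla\varphi_t,g_t\nabla\psi_t\rangle .$$

We bound the last two terms using (5).

- The third term is at most Y_t√(βr_t/H) ≤ r_t/4 + βY_t²/H.
- The fourth is at most √K Y_t‖g_t‖√r_t ≤ √K Y_tΔ_t/2 in absolute value.

So, as long as KY_t² ≤ 1/4,

$$\frac d{dt}Y_t^2\le-\Delta_t+\frac{2(1+\beta)}HY_t^2\le-\Delta_t+\frac{Y_t^2}{H_1}.$$

Suppose first that eKY₀² < 1/4. Grönwall's inequality and continuity show that the condition KY_t² ≤ 1/4 persists on [0,H₁], and that ∫₀^{H₁}Δ_t dt ≤ eY₀².

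Otherwise eY₀² ≥ 1/(4K). Monotonicity of G and Step 1 then give ∫₀^{H₁}G(ρ_t) dt ≤ H₁P ≤ 1/(64K) ≤ eY₀².

In both cases, (5) and (8) give Pτ̄(H₁) ≤ 351e·τ₀η ≤ 1000τ₀(P+βb).

**Step 5: the lower bound.** Convexity of the ℓ_i, together with |ℓ_i′| ≤ 1 and ‖∇²h_i‖ ≤ K, shows that the second derivative of 𝓔(p_s) in s is at least −KW². Hence b ≤ KW²/8.

Put A = P(τ₀+τ̄(H₂)). Let t_j = 2ʲτ₀ for j = 0,…,k, where k = ⌊log₂(1/P)⌋. Then H₂/2 < t_k ≤ H₂. We travel from q to q′ through ρ_{t₀},…,ρ_{t_k}, in k+2 hops. By (F2) and monotonicity of G,

$$W_2^2(q,\rho_{t_0})\le\frac{\tau_0P}\beta,\qquad W_2^2(\rho_{t_j},\rho_{t_{j+1}})\le\frac{t_jG(\rho_{t_j})}\beta\le\frac2\beta\int_{t_j/2}^{t_j}G(\rho_t)\,dt .$$

These squared lengths sum to at most 2A/β.

For the last hop, G(ρ_{t_k}) ≤ A/t_k ≤ 2AP/τ₀ ≤ 2(A/τ₀)². By (3), Pinsker's inequality and (F4), its squared length is at most 4R²A/τ₀ = 4A/β.

Cauchy–Schwarz gives W² ≤ 6(k+2)A/β. Therefore βb ≤ K log₂(4/P)·A, which rearranges to the lower bound.

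**Step 6: removing the horizons.** The lower bound passes to τ̄(∞) by monotonicity.

For the upper bound, let ρ̂ ∝ e^{−βU_ρ}. Convexity of 𝓔 gives G(ρ) ≤ KL(ρ‖ρ̂) (Nitanda et al., 2022; Chizat, 2022). The uniform law on Ω has log-Sobolev constant at most CR², and βU_ρ has oscillation at most 2β. By Holley–Stroock perturbation, ρ̂ has log-Sobolev constant at most CR²e^{2β}.

Along the flow, −dG/dt is 1/β times the Fisher information of ρ_t relative to ρ̂_t. So G(ρ_{t+s}) ≤ e^{−s/τ*}G(ρ_t), with τ* = Cτ₀e^{2β}.

The extra assumption on n/m ensures H₁ ≥ τ*. Then

$$\int_{H_1}^\infty G(\rho_t)\,dt\le H_1G(\rho_{H_1})\le\int_0^{H_1}G(\rho_t)\,dt ,$$

so τ̄(∞) ≤ 2τ̄(H₁). ∎
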